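# When Do Data Determine Their Tensor Algebra? An Exact Threshold for $\star_{\mathbf M}$-Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newman and Keegan learn a matrix-mimetic tensor algebra by optimizing an orthogonal transformation for $t$-linear regression or low-$t$-rank approximation. We determine when the data identify this algebra. Suppose that a generic $n_1\times n_2\times n_3$ tensor has $t$-rank $k$ in some orthogonal algebra, where $2\le k<\min\{n_1,n_2\}$, and let $n_*=\min\{2(n_1-k)(n_2-k),\,n_1n_2\}$. The optimal algebra is unique if $n_3\le n_*$. There is a finite, even number of optimal algebras if $n_3=n_*+1$, and there are infinitely many beyond that. The same law holds for regression, with no exceptional formats in either problem. The range of uniqueness is up to twice the range previously known, and throughout it the algebra is stable under noise.

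## 1. Introduction

An orthogonal matrix $\mathbf M$ lets us treat third-order tensors as matrices: we apply $\mathbf M$ along the third mode, compute slice by slice, and transform back [8, 9]. Newman and Keegan [12] proposed to learn $\mathbf M$ from data, a procedure they call $\star_{\mathbf M}$-optimization. They then inspect the learned transformation and transfer it to new data.

Such uses presuppose that the transformation is a property of the data. The analysis in [12, Section 3.2] finds symmetries of the two objectives, and hence lower bounds on the number of minimizers. It leaves open whether there are other minimizers. We therefore ask: *if the data are fitted exactly in one tensor algebra, when is it the only one?*

### 1.1. Our Contributions

We answer this question for generic data in every format and every rank $k\ge2$ (Theorem 3.1). For regression with $k$ features and $b$ responses, the algebra is identified if and only if the number of samples satisfies

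$$n_1\ \ge\ \max\Big\{k+\frac{n_3}{2b},\ \frac{n_3}{k+b}\Big\}.$$

One slice past the threshold, optimal algebras come in even numbers, so the algebra that generated the data always has an equally good real competitor. In the range of uniqueness, we also prove stability under noise and local linear convergence (Corollary 3.5). The main tool is a rigidity theorem for configurations of low-rank matrices (Theorem 3.4).

### 1.2. Related Work

A tensor of $t$-rank $k$ is a sum of $n_3$ block terms of multilinear rank $(k,k,1)$. The best previous guarantee that we know is due to Domanov and De Lathauwer [7, Theorem 2.16]. It gives generic uniqueness for $n_3\le(n_1-k)(n_2-k)$, even among invertible transformations. Sørensen et al. [14] showed that an orthonormal factor relaxes uniqueness conditions for rank-one terms. We find the exact gain for all higher ranks.

Our problem amounts to recovering a matrix from its Gram matrix under a constraint. Bendory, Dym, Edidin, and Suresh [3, Corollary 3.2] prove that a parameter count suffices when the constraint set is moved by a generic linear map. Our constraint set is fixed, and the count can fail for it (Example 3.3). The general secant bounds in [4] need an irreducible ambient module, which we do not have, and they stop short of the parameter count.

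Our proof uses the specialization method of [1, 2], the tangential criterion for identifiability of [5], and Rado's theorem on independent transversals [10, 13]. Massarenti and Mella [11] derive identifiability from nondefectivity with one additional point. The "twins" below serve the same purpose and keep our argument self-contained. The word "flex" is borrowed from rigidity theory; see, e.g., [6].

### 1.3. Outline of the Paper

Section 2 fixes notation. Section 3 states the threshold and deduces it from the rigidity theorem. Section 4 proves rigidity, with one linear algebra lemma deferred to Appendix A. Section 5 concludes.

## 2. Background and Notation

### 2.1. The Prototype Problems

Throughout,
$$k\ge2,\quad a=n_1-k\ge1,\quad b=n_2-k\ge1,\quad N=n_1n_2,\quad n_*=\min\{2ab,N\}.$$
We write a tensor as the list $x=(x_1,\dots,x_{n_3})$ of its frontal slices. Its transform has slices $(\mathbf Mx)_i=\sum_j\mathbf M_{ij}x_j$. Let $\mathcal R_k$ be the variety of $n_1\times n_2$ matrices of rank at most $k$. It has codimension $ab$.

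For $\mathbf M$ in the orthogonal group $\mathcal O_{n_3}$, the reduced objectives of [12] are
$$\overline\Phi_{\rm low}(\mathbf M)=\tfrac12\sum_i\operatorname{dist}\big((\mathbf Mx)_i,\mathcal R_k\big)^2,\qquad
\overline\Phi_{\rm reg}(\mathbf M)=\tfrac12\sum_i\min_{\mathbf X_i}\|\widehat{\mathbf A}_i\mathbf X_i-\widehat{\mathbf B}_i\|_F^2 .$$
In the second, we join the model and observation tensors, so that $(\mathbf Mx)_i=[\widehat{\mathbf A}_i,\widehat{\mathbf B}_i]$ has $k$ feature columns and $b$ response columns. Since $[\widehat{\mathbf A}_i,\widehat{\mathbf A}_i\mathbf X_i]\in\mathcal R_k$, we have $\overline\Phi_{\rm reg}\ge\overline\Phi_{\rm low}$.

The *tensor algebra* of $\mathbf M$ is $\{\mathbf M^\top\mathbf D\mathbf M:\mathbf D\text{ diagonal}\}$. Two transformations have the same algebra exactly when they differ by a signed permutation of the rows. Both objectives depend only on the algebra.

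We consider *planted data*
$$x=\mathbf M_0^\top y,\qquad y_i=\mathbf P_i[\mathbf I_k,\mathbf C_i],\qquad \mathbf P_i\in\mathbb R^{n_1\times k},\quad\mathbf C_i\in\mathbb R^{k\times b}.\tag{2.1}$$
This is a regression with designs $\mathbf P_i$ and coefficients $\mathbf C_i$. It also parameterizes almost every list of rank-$k$ matrices. Both objectives vanish at $\mathbf M_0$, so the optimal algebras are their zeros.

### 2.2. Frames and Flexes

Let $A=\mathbb C^{n_1}$, $B=\mathbb C^{n_2}$, and $E=A\otimes B$. A *framed matrix* is a triple $(x,U,V)$, where $U\subset A$ and $V\subset B$ have dimension $k$ and $x\in U\otimes V$. We associate with it the space
$$T=U\otimes B+A\otimes V$$
of codimension $ab$. If $x$ has rank $k$, then $x$ determines its frame and $T$ is the tangent space of $\mathcal R_k$ at $x$. Frames allow us to specialize to matrices of lower rank.

A *configuration* is a list of framed matrices. A *flex* is a skew-symmetric matrix $\Omega$ with $(\Omega x)_i\in T_i$ for all $i$. Two members with the same frame are *twins*. If members 1 and 2 are twins, then every skew-symmetric matrix supported on entries $(1,2)$ and $(2,1)$ is a flex, which we call *trivial*.

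"Generic" means on a nonempty Zariski-open subset of an irreducible family. A generic property of complex data holds for almost all real data in (2.1). Injectivity and surjectivity of our linear maps are open conditions, so one example establishes them generically. The same applies to having only trivial flexes.

### 2.3. Two Tools

Write $\xi\odot x=\xi\otimes x+x\otimes\xi$.

**Lemma 2.1 (Gram relations).** *Suppose that $x_1,\dots,x_t$ are independent or span $E$. If $\sum_i\xi_i\odot x_i=0$, then $\xi=\Omega x$ for a skew-symmetric $\Omega$.*

*Proof.* Let $X$ and $\Xi$ have the $x_i$ and $\xi_i$ as rows, so that $\Xi^\top X$ is skew-symmetric. The claim is invariant under $(X,\Xi)\mapsto(gXh,g^{-\top}\Xi h)$ for invertible $g,h$. We may thus assume $X=[I,0]$ or $X=[I,0]^\top$. In the first case, $\Xi=[\Omega,0]$ with $\Omega$ skew-symmetric. In the second, the top square block of $\Xi$ is skew-symmetric, and we complete $\Xi$ to a skew-symmetric matrix. ∎

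**Lemma 2.2 (generic vectors).** *Let $W_0$ be a subspace of a finite-dimensional space $W$.*

*(a) If an irreducible variety spans $S\subset W$, then $p$ generic points of it are independent modulo $W_0$ whenever $p\le\dim(W_0+S)-\dim W_0$.*

*(b) Let $F_1,\dots,F_p$ be subspaces such that $\dim(W_0+\sum_{i\in H}F_i)$ depends only on $|H|$. Choose $g$ generic vectors from each $F_i$. Together with $W_0$, they span a space of dimension*
$$\min\Big\{\dim W_0+gp,\ \dim\Big(W_0+\sum_iF_i\Big)\Big\}.$$

*Proof.* For (a), choose the points one at a time. For (b), Rado's theorem [10, 13] says that generic vectors $f_i\in G_i$, $i=1,\dots,q$, taken from subspaces $G_i$, have rank $\min_H(\dim\sum_{i\in H}G_i+q-|H|)$. Apply it modulo $W_0$ to $g$ copies of each $F_i$. The dimension we seek is $\min_h(\rho(h)+g(p-h))$, where $\rho(h)=\dim(W_0+F_1+\dots+F_h)$. By submodularity $\rho$ is concave, so the minimum is attained at $h=0$ or $h=p$. ∎

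## 3. Uniqueness of the Optimal Algebra

### 3.1. The Threshold

**Theorem 3.1 (number of optimal algebras).** *For almost every $(\mathbf P_i,\mathbf C_i)_i$ and every $\mathbf M_0\in\mathcal O_{n_3}$, the number of optimal algebras for the data (2.1), under either objective, is*

*(a) one, if $n_3\le n_*$;*

*(b) finite and even, if $n_3=n_*+1$;*

*(c) infinite, if $n_3\ge n_*+2$.*

In case (a), each objective has exactly $2^{n_3}n_3!$ minimizers.

**Example 3.2 (formats from [12]).** For generic data of format $28\times28\times500$, the bound in [7] guarantees uniqueness for $k\le5$. By Theorem 3.1, uniqueness holds for $2\le k\le12$ and fails for $k\ge13$. For regression with two features, one response, and $n_3=16$, the bound in [7] requires 18 samples. In fact, 10 samples identify the algebra and 9 leave infinitely many.

**Example 3.3 (rank one is different).** Take $k=b=1$. The unfolded data have the form $[\mathbf P,\mathbf S\mathbf P]$, where $\mathbf P$ is $n_3\times n_1$ and $\mathbf S$ is symmetric with the rows of $\mathbf M_0$ as eigenvectors. If $n_3=n_1+1$, choose $\zeta\ne0$ with $\zeta^\top\mathbf P=0$. The eigenvectors of $\mathbf S+\epsilon\zeta\zeta^\top$ give a continuum of optimal algebras, although $n_3\le n_*$ for $n_1\ge3$. The hypothesis $k\ge2$ therefore cannot be dropped.

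The threshold follows from the next theorem, which we prove in Section 4.

**Theorem 3.4 (generic rigidity).** *Let $t\le n_*+1$.*

*(i) A generic configuration of $t$ framed matrices has no nonzero flex.*

*(ii) A generic configuration of $t$ framed matrices whose first two members are twins has only trivial flexes.*

### 3.2. From Rigidity to Uniqueness

*Proof of Theorem 3.1.* Write $s=n_3$. Replacing $\mathbf M$ by $\mathbf M\mathbf M_0^\top$, we may assume $\mathbf M_0=\mathbf I$. Consider the Gram map
$$\phi(y)=\sum_iy_i\otimes y_i$$
on the complex variety $\mathcal R_k^s$, and let $\Sigma$ be the closure of its image. If $\mathbf M$ is optimal, then $\mathbf My$ lies in the fiber of $\phi$ through $y$.

Suppose $s\le n_*+1$. By Lemma 2.1 and Theorem 3.4(i), $d\phi$ is generically injective, so $\phi$ is generically finite. The image of a proper closed subset then has dimension less than $\dim\Sigma$. Consequently,

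> (G) for generic $y$, the whole fiber through $y$ avoids any prescribed proper closed subset of $\mathcal R_k^s$.

In particular, the first $k$ columns of every slice in the fiber are independent. The two objectives thus have the same zeros in cases (a) and (b).

*Part (a).* Let $y'$ lie in the fiber through $y$. For $\theta\in\mathbb C^s$ near $(1,\dots,1)$, put $y(\theta)=(\theta_iy_i)_i$. Since $\phi$ is a covering over a dense open subset of $\Sigma$, we can continue $y'$ holomorphically with $\phi(y'(\theta))=\phi(y(\theta))$. The tangent space of $\Sigma$ at this point is
$$\Lambda=\sum_iT_i\odot y_i=\sum_jT_j'(\theta)\odot y_j'(\theta).$$
The first expression shows that $\Lambda$ is independent of $\theta$.

Fix $j$, and let a dot denote a directional derivative in $\theta$. Choose a holomorphic $\eta(\theta)\in U_j'(\theta)\otimes V_j'(\theta)$ that is generic at the point of differentiation. Then $\dot\eta\in T_j'$. Differentiating $\eta\odot y_j'\in\Lambda$ gives $\dot y_j'\odot\eta\in\Lambda$, so
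$$\dot y_j'\odot\eta+\sum_i\xi_i\odot y_i'=0\qquad\text{for some }\xi_i\in T_i'.$$

Adjoin $\eta$ to $y'$ as a twin of $y_j'$. By (G), this is a generic twin configuration with $s+1\le n_*+1$ members, and its span has dimension $\min\{s+1,N\}$. By Lemma 2.1, the displayed relation comes from a flex. By Theorem 3.4(ii), that flex is trivial. Hence $\dot y_j'\in\mathbb Cy_j'$, and the lines $\mathbb Cy_j'(\theta)$ are constant.

It follows that each $y_i\otimes y_i$ lies in the span of the $y_j'\otimes y_j'$. The $y_j'$ are independent, so every rank-one element of this span is a multiple of a single $y_j'\otimes y_j'$. Since $\phi(y')=\phi(y)$, the list $y'$ is a signed permutation of $y$. Finally, $\mathbf My$ determines $\mathbf M$ because the $y_i$ are independent.

*Part (b).* First suppose $s=2ab+1\le N$. Let $\mathcal Z$ be the quotient of $\mathcal O_s\times\mathcal R_k(\mathbb R)^s$ by signed permutations, which act freely. Define the proper map
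$$\psi:\mathcal Z\to\mathbb R^{sN},\qquad\psi(\mathbf M,y)=\mathbf M^\top y.$$
Its fibers are the sets of optimal algebras for $\overline\Phi_{\rm low}$, and the kernel of $d\psi$ is the space of flexes of $y$. Moreover, $\dim\mathcal Z=\binom s2+s(N-ab)=sN$.

Matrices of rank less than $k$ have codimension $a+b+1$ in $\mathcal R_k$. The lists containing such a matrix therefore map to a closed semialgebraic set $\Delta$ of codimension at least two. Over the connected complement of $\Delta$, the map $\psi$ is a proper smooth map between manifolds of equal dimension. Its fibers over regular values are finite and all have the same parity.

A tensor $(x_1,0,\dots,0)$ with $\operatorname{rank}x_1>k$ has an empty fiber, so the parity is even. By (G) and Theorem 3.4(i), almost every planted tensor is a regular value outside $\Delta$.

The remaining case is $s=N+1$. The slices of $y$ satisfy one linear relation $\zeta$. The only orthogonal matrices fixing $y$ are $\mathbf I$ and the reflection $\mathbf H$ along $\zeta$, so there are finitely many optimal $\mathbf M$. The map $\mathbf M\mapsto\mathbf M\mathbf H$ is an involution on the optimal algebras. By (G), the relation $\mathbf M\zeta$ among the slices of $\mathbf My$ has no zero entry. Thus $\mathbf M\mathbf H\mathbf M^\top$ is not a signed permutation, and the involution has no fixed point.

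*Part (c).* If $s\ge N+2$, the orthogonal matrices fixing $y$ form a group of positive dimension. If $s\ge2ab+2$, then $\dim\mathcal Z>sN$. The rank of $d\psi$ depends only on $y$ and is maximal for almost every $y$. The constant rank theorem gives a curve of optimal transformations through $\mathbf I$. Near $\mathbf I$, the first $k$ columns of each slice stay independent, so these transformations are also optimal for regression. ∎

### 3.3. Stability and Local Convergence

**Corollary 3.5 (stability).** *In case (a), let $\mathcal S$ be the set of signed row permutations of $\mathbf M_0$. The following hold for either objective, with a constant $C$ depending on the planted data.*

*(i) We have $\operatorname{dist}(\mathbf M,\mathcal S)\le C\,\overline\Phi(\mathbf M)^{1/2}$ for all $\mathbf M\in\mathcal O_{n_3}$.*

*(ii) If $\mathbf M$ fits the perturbed data $x+e$ at least as well as $\mathbf M_0$ does, then $\operatorname{dist}(\mathbf M,\mathcal S)\le C\|e\|_F$.*

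*(iii) Riemannian gradient descent with a small fixed step, started near $\mathbf M_0$, converges linearly to $\mathbf M_0$.*

*Proof.* We have
$$\overline\Phi_{\rm low}(\exp(\Omega)\mathbf M_0)=\tfrac12\sum_i\operatorname{dist}((\Omega y)_i,T_i)^2+O(\|\Omega\|^3).$$
The quadratic term is positive definite by Theorem 3.4(i). Compactness and Theorem 3.1(a) give (i) for $\overline\Phi_{\rm low}$, and hence for $\overline\Phi_{\rm reg}$.

Let $\Phi'$ be the objective for the perturbed data. The planted representation gives $\Phi'(\mathbf M_0)^{1/2}=O(\|e\|_F)$. Also $\overline\Phi_{\rm low}(\mathbf M)^{1/2}\le\Phi'(\mathbf M)^{1/2}+\|e\|_F$, which proves (ii).

Both objectives are smooth near $\mathbf M_0$. By (i), their Hessians there are positive definite, which gives (iii). ∎

## 4. Rigidity of Generic Configurations

We prove Theorem 3.4 by induction on $a+b+k$. A flex of a subconfiguration extends by zeros, so it suffices to take $t=n_*+1$. By transposition, we assume $a\le b$.

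### 4.1. Reductions

Suppose $k\ge3$ and $(a+k-1)(b+k-1)\ge2ab$. Then $t=2ab+1$ for both $(a,b,k)$ and $(a,b,k-1)$. Take a configuration of the smaller format, border each matrix with a zero row and column, and add the new coordinate vectors to its frame. The flexes do not change, so the theorem follows by induction.

This reduction applies when $k\ge3$ and either $k>a$ or $a=b=k+1$. We are left with the case $a=1$, $k=2$, and with

- **Case I:** $k=a$;
- **Case II:** $3\le k<a$ and $b\ge k+2$;
- **Case III:** $k=2<a$.

The base case is $a=b=1$, $k=2$, where $t=3$. For (i), take $x_i=e_i\otimes e_i$ and $U_i=V_i=\langle e_i,e_{i+2}\rangle$, with indices modulo 3. The flex conditions read $\Omega_{i,i+1}=0$. For (ii), choosing $x_3\notin T_1=T_2$ forces $\Omega_{13}=\Omega_{23}=0$. From now on, $b\ge2$.

### 4.2. Removing a Column

Write $B=\mathbb Ce_0\oplus B'$ and $E'=A\otimes B'$. Let $\pi:E\to A$ extract column $0$. Split the configuration into $2a$ *new* members, indexed by $J$, and $r=t-2a$ *old* members, indexed by $1,\dots,r$. The twins, if present, are old. We have
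$$r\le2a(b-1)+1,\qquad r\le N-n_1.\tag{4.1}$$
If $k\ge a$, the second inequality follows from the first. If $k<a$, it follows from $t\le N+1$ and $2a>n_1$.

Since $N-ab=k(a+b+k)>2a$, we also have $r-2\ge ab$ when $b\ge3$, and $r=2a+1$ when $b=2$.

Specialize the old members so that $V_i\subset B'$. Put $z_j=\pi x_j$ for $j\in J$, and define $Z:\mathbb C^J\to A$ by $Z\omega=\sum_j\omega_jz_j$. Since $\pi T_i=U_i$ for old $i$, every flex satisfies
$$Z\Omega_{i,J}\in U_i\quad(1\le i\le r),\qquad\xi_j:=(\Omega x)_j\in T_j\quad(j\in J).\tag{4.2}$$
These conditions involve only the entries of $\Omega$ that have a new index.

**Proposition 4.1 (extension).** *For some configuration of this form, with twins, (4.2) forces all entries of $\Omega$ with a new index to vanish.*

The proposition completes the induction. Its conclusion is an open condition, so it holds generically among the specialized configurations, both with and without twins. Every flex is then a flex of the old members in $E'$. By (4.1), the theorem for $(a,b-1,k)$ applies to them.

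### 4.3. Proof of the Extension Property

The key step is the following lemma, proved in Appendix A.

**Lemma 4.2 (column lemma).** *In Cases I–III, choose generic new members and generic twins in $E'$ with frame $(U,V)$. For $3\le i\le r$, choose generic rank-one matrices $x_i=u_i\otimes v_i\in E'$. Then the equation*
$$\sum_{j\in J}(\xi_j\otimes z_j+x_j\otimes\pi\xi_j)+\sum_{i=1}^rx_i\otimes w_i=0\tag{4.3}$$
*has only the zero solution with $\xi_j\in T_j$, $w_1,w_2\in U$, and $w_i\in\mathbb Cu_i$ for $i\ge3$.*

*Proof of Proposition 4.1.* **The case $a=1$, $k=2$.** Here $J=\{j,j'\}$ and $r=2b-1$. Take generic new members. Choose a plane $U\ne U_j$ containing $z_j$ but not $z_{j'}$, and a vector $u\in U\setminus U_j$. Choose $U',u'$ in the same way with $j$ and $j'$ exchanged.

Let $b$ old members, including the twins, be $u\otimes v_i$ with $U_i=U$. Let the other $b-1$ be $u'\otimes v_i$ with $U_i=U'$. Take the $v_i\in B'$ generic. The first part of (4.2) gives $\Omega_{ij'}=0$ in the first group and $\Omega_{ij}=0$ in the second.

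Both $u\otimes B'\to E/T_j$ and $u'\otimes B'\to E/T_{j'}$ are onto spaces of dimension $b$. Hence $x_j$ and the second group are independent modulo $T_{j'}$, and the first group is independent modulo $T_j$. The remaining entries vanish.

**Cases I–III.** Take the data of Lemma 4.2, leaving the frames of $x_3,\dots,x_r$ to be chosen later. The map $Z$ is onto, because $2a\ge n_1$. For $\Omega$ with zero old–old block, put
$$\Psi(\Omega)=(\xi_j+T_j)_{j\in J}\in W:=\bigoplus_{j\in J}E/T_j,\qquad\dim W=2a^2b.$$

*Step 1: a smaller domain.* Restrict $\Psi$ to those $\Omega$ for which $w_i:=Z\Omega_{i,J}$ lies in $U$ for $i=1,2$ and in $\mathbb Cu_i$ for $i\ge3$. We claim that this restriction is injective.

Let $\Omega$ be in the kernel. Skew-symmetry gives
$$\sum_v\big((\Omega x)_v\otimes\pi x_v+x_v\otimes\pi(\Omega x)_v\big)=0,$$
where $v$ runs over all members. This is (4.3). Hence $\xi_j=0$, so every new row of $\Omega$ is a linear relation among the $t$ matrices.

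By (4.1), the old matrices are independent, and all $t\le N+1$ matrices span a space of dimension $\min\{t,N\}$. Thus either there is no relation, or the relations are the multiples of one vector $\zeta$ with $\zeta_J\ne0$. In the latter case, $\Omega_{j,\cdot}=\alpha_j\zeta$. The block $\alpha\zeta_J^\top$ is skew-symmetric of rank at most one, so it is zero, and $\alpha=0$. This proves the claim.

The image $W_0$ of this restriction therefore has dimension
$$\dim W_0=\tbinom{2a}2+ar-(k-1)(r-2).$$

*Step 2: spanning.* For $3\le i\le r$, let $F_i=\{(\omega_jx_i+T_j)_j:\omega\in\mathbb C^J\}$. We claim that $W_0+\sum_iF_i=W$. Note that $E'+T_j=E$. If $b\ge3$, then the $r-2\ge ab$ matrices $x_3,\dots,x_r$ span every $E/T_j$, and the claim follows.

If $b=2$, then $a=k=2$ and $r=5$. Surjectivity is open, so we may specialize the twins. Split $J$ into pairs $J_1,J_2$ and fix $j'\in J_1$. Take $U=\langle z_j:j\in J_1\rangle$, and take $x_1\in U\otimes B'$ outside $T_j$ for both $j\in J_1$. Generic $x_3,x_4,x_5$ span $E/T_j$ together with $x_1$ if $j\in J_1$, and together with $x_{j'}$ if $j\in J_2$. The entries $\Omega_{1j}$ now fill the summands of $W$ indexed by $J_1$. The entries $\Omega_{jj'}$ then fill those indexed by $J_2$.

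*Step 3: choosing the frames.* The family of data is symmetric in the indices $3,\dots,r$, so Lemma 2.2(b) applies to $W_0$ and the $F_i$. For each $i\ge3$, choose $k-1$ generic vectors $\omega\in\mathbb C^J$. Let $U_i$ be spanned by $u_i$ and their images under $Z$, and take any $V_i\subset B'$ containing $v_i$.

The $\Omega$ satisfying the first part of (4.2) form a space of dimension $\binom{2a}2+ar$. By Lemma 2.2(b), the rank of $\Psi$ on this space is
$$\min\Big\{\tbinom{2a}2+ar,\ 2a^2b\Big\}.$$
By (4.1), the first term is at most the second. Hence $\Psi$ is injective. ∎

## 5. Conclusions

Generic data with an exact fit determine their orthogonal tensor algebra precisely when $n_3\le\min\{2(n_1-k)(n_2-k),\,n_1n_2\}$, for every $k\ge2$ and for both prototype problems. Past this threshold, the objective cannot distinguish the generating algebra from its competitors.

Our results concern generic data and their perturbations. Structured designs may need more samples, and we do not claim that gradient descent finds the unique algebra from an arbitrary start. Finding an efficient recovery method that reaches the threshold is a natural next step.

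## Appendix A. Proof of the Column Lemma

Here $2\le k\le a\le b$ and $n=n_1=a+k$. Let $S\subset A\otimes A$ be the symmetric tensors. Choose generic vectors $z_j\in A$ and generic $k$-dimensional spaces $U_j\ni z_j$ for $j\in J$. Choose also a generic $k$-dimensional space $U$ and a plane $U'\subset U$. Put
$$D=\langle z_j\otimes z_j:j\in J\rangle,\qquad\kappa=\tbinom{n+1}2-2a.$$

### A.1. One Column

For $L\subset J$ with $l=|L|\le a$, let $Z_L=\langle z_j:j\in L\rangle$ and
$$W_L=A\otimes Z_L+\sum_{j\notin L}U_j\otimes z_j.$$

**Lemma A.1.** *The sum defining $W_L$ is direct and meets $U'\otimes U$ trivially. Moreover,*
$$\dim(S+W_L)-\dim W_L=\kappa(l):=\min\big\{a^2+k^2-al,\ \kappa-\tbinom l2\big\}.$$
*We have $\kappa(a)=k^2$. If $l\le1$, then $\kappa(l)=\kappa$ and $S\cap W_L=D$.*

*Proof.* First note that
$$\kappa-\tbinom a2=a(k-1)+\tbinom{k+1}2\ge k^2\ge4.\tag{A.1}$$
Since $U\cap Z_L=0$, the sum $A\otimes Z_L+U'\otimes U$ is direct. Its symmetric elements form $\operatorname{Sym}^2Z_L\oplus\operatorname{Sym}^2U'$, of dimension $\binom{l+1}2+3$. By (A.1) and Lemma 2.2(a), the $2a-l$ tensors $z_j\otimes z_j$ with $j\notin L$ are independent modulo this sum.

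Now add $k-1$ generic vectors from each $A\otimes z_j$ with $j\notin L$. These spaces and $A\otimes Z_L$ span $A\otimes A$, and
$$nl+2k+k(2a-l)\le n^2.$$
Lemma 2.2(b) gives the asserted directness.

By the same lemma, the image of $W_L$ in $\Lambda^2A$ has dimension
$$\min\Big\{\tbinom n2,\ nl-\tbinom{l+1}2+(k-1)(2a-l)\Big\}.$$
Adding $\dim S$ and subtracting $\dim W_L=nl+k(2a-l)$ gives the formula for $\kappa(l)$. The value $\kappa(a)=k^2$ follows from (A.1).

Finally, $2(a^2+k^2-a-\kappa)=(a-k)(a-k+1)\ge0$, so $\kappa(l)=\kappa$ for $l\le1$. In that case $S\cap W_L$ has dimension $2a$, and it contains the $2a$-dimensional space $D$. ∎

**Lemma A.2.** *Let $G\subset J$ have size $a$, or let $G=J$ and $k=a$. Let $\theta_j$ be distinct scalars and $\delta_j\in A$. If*
$$\sum_{j\in G}\delta_j\odot z_j\in D\qquad\text{and}\qquad\sum_{j\in G}\theta_j\,\delta_j\odot z_j\in D,$$
*then $\delta_j\in\mathbb Cz_j$ for all $j\in G$.*

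*Proof.* The $z_j$ with $j\in G$ are independent. Suppose first that $|G|=a$, and write $A=Z_G\oplus C$, so that $\dim C=k\ge2$. For $h\notin G$, write $z_h=\sum_{j\in G}p_{hj}z_j+c_h$ with $c_h\in C$. Let $\mu_h$ and $\mu_h'$ be the coefficients of $z_h\otimes z_h$ in the two elements of $D$. Comparing their components in $z_j\otimes C$ gives
$$\sum_{h\notin G}(\mu_h'-\theta_j\mu_h)\,p_{hj}\,c_h=0\qquad(j\in G).$$

Label both $G$ and $J\setminus G$ by $\mathbb Z/a$. Take $p_{hj}=1$ for $h\in\{j,j+1\}$ and $p_{hj}=0$ otherwise, and take the $c_h$ pairwise independent. The equations become $\mu_h'=\theta_h\mu_h=\theta_{h-1}\mu_h$, so $\mu=\mu'=0$. The same conclusion therefore holds for generic $z_h$. It implies $\delta_j\in Z_G$.

In either case, we may now write $\delta_j=\sum_{j'\in G}\gamma_{jj'}z_{j'}$. For $j\ne j'$, the hypotheses give
$$\gamma_{jj'}+\gamma_{j'j}=0,\qquad\theta_j\gamma_{jj'}+\theta_{j'}\gamma_{j'j}=0.$$
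Hence $\gamma_{jj'}=0$. ∎

### A.2. The Specialization

It suffices to prove Lemma 4.2 for one choice of data. Let $e_1,\dots,e_m$ be a basis of $B'$, where $m=b+k-1$. We will choose scalars $\tau_{jq}$ and sets $L_1,\dots,L_m\subset J$ such that each $j$ lies in exactly $k-1$ of the sets. Put
$$v_j=e_0+\sum_q\tau_{jq}e_q,\qquad x_j=z_j\otimes v_j,\qquad V_j=\langle v_j,\ e_q:j\in L_q\rangle.$$
The twins are $u_1\otimes e_{q_*}$ and $u_2\otimes e_{q_*}$, where $u_1,u_2$ is a basis of $U'$.

Split $J$ into halves $J_1,J_2$, and fix distinct scalars $\theta_j$. We set $\tau_{jq}=0$ except in the columns called *special*.

- **Cases I and II.** Take $L_q=J_1$ in $k-1$ columns, one of which is $q_*$. Take $L_q=J_2$ in $k-1$ further columns, and $L_q=\emptyset$ in the remaining $b-k+1$. Among the last group, one column is special in Case I, and three are special in Case II.
- **Case III.** Let the $L_q$ partition $J$. Three special columns have $|L_q|=1$, the column $q_*$ has $|L_q|=3$, and the other $b-3$ have $|L_q|\le2$. This is possible because $3\le a\le b$.

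In Case I, the special column has $\tau_{jq}=\theta_j$. In Cases II and III, the three special columns have $\tau_{\cdot q}=\mathbf 1_{J_1}$, $\theta\mathbf 1_{J_1}$, and $\theta\mathbf 1_{J_2}$, with entrywise products.

Each $\xi_j\in T_j$ is uniquely of the form
$$\xi_j=\delta_j\otimes v_j+\sum_qy_{jq}\otimes e_q,$$
where $\delta_j,y_{jq}\in A$, and $y_{jq}\in U_j$ whenever $j\notin L_q$. First omit the terms with $i\ge3$ from (4.3). Its components along $e_0$ and $e_q$ are
$$\sum_j\delta_j\odot z_j=0,\tag{A.2}$$
$$\sum_j\tau_{jq}\,\delta_j\odot z_j+\sum_jy_{jq}\otimes z_j+\mathbf 1_{q=q_*}(u_1\otimes w_1+u_2\otimes w_2)=0.\tag{A.3}$$

In a special column, the first sum in (A.3) belongs to $S\cap W_{L_q}=D$. Together with (A.2), this allows us to apply Lemma A.2, with $G=J$ in Case I and with $G=J_1,J_2$ otherwise. Thus $\delta_j\in\mathbb Cz_j$.

The $z_j\otimes z_j$ are independent, so (A.2) gives $\delta_j=0$. Lemma A.1 then gives $y_{jq}=0$ and $w_1=w_2=0$. The terms we retained therefore define an injective map. Its image $I_0\subset S\oplus(A\otimes A)^m$ has dimension
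$$2an+\sum_q\dim W_{L_q}+2k.$$

### A.3. The Remaining Rank-One Terms

The omitted vectors $x_i\otimes u_i$, $i\ge3$, are generic points of an irreducible variety spanning $0\oplus S^m$. Since the $z_j$ span $A$, the left side of (A.2) ranges over all of $S$. Hence
$$I_0+(0\oplus S^m)\ \supset\ S\oplus\bigoplus_q(S+W_{L_q}).$$
There are $r-2\le2a(b-1)-1$ omitted vectors. By Lemma 2.2(a), they are independent modulo $I_0$ provided that
$$\Gamma:=\sum_q\kappa(|L_q|)+\tbinom{n+1}2-2an-2k-2a(b-1)+1\ \ge\ 0.$$

*Case I.* Here $\kappa=k(2k-1)$ and $\binom{n+1}2-2an=-\kappa$. Therefore
$$\Gamma=(b-k)(\kappa-2k)+2k^2(k-2)+1>0.$$

For the other two cases, we use the identity
$$3\kappa+\tbinom{n+1}2-2an=2a(k-2)+2k(k+1).$$

*Case II.* Put $h=b-k-2\ge0$, so that $a\le h+k+2$. Since $k\ge3$, we have $\kappa-2a\ge(a^2-a+12)/2\ge6$. Therefore
$$\Gamma=h(\kappa-2a)+2k^3-6a+1\ \ge\ h(\kappa-2a-6)+2k^3-6k-11>0.$$

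*Case III.* Here
$$\kappa(2)=\min\Big\{a^2-2a+4,\ \frac{a^2+a+4}2\Big\}\ge2a,$$
$$\kappa(3)=\min\Big\{a^2-3a+4,\ \frac{a^2+a}2\Big\}\ge4a-9.$$
Since $\kappa(l)$ is nonincreasing in $l$,
$$\Gamma\ \ge\ 9+\kappa(3)-4a+(b-3)(\kappa(2)-2a)\ \ge\ 0.$$

This proves Lemma 4.2, and with it Theorems 3.4 and 3.1. ∎
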